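# A short proof of Δ-convergence for a proximal point algorithm with Cesàro type means in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Wen and Yao introduced an algorithm that seeks a minimizer of a proper convex lower semicontinuous function which is also a fixed point of an asymptotically nonexpansive mapping, in a complete CAT(0) space. Their Δ-convergence theorem assumes that such a point exists, that the proximal parameters stay away from 0, that the averaging coefficients stay away from 0 and 1, and that the excesses over 1 of the Lipschitz constants $k_n$ and of their Cesàro means are summable. We give a short proof of the full theorem directly from the CAT(0) inequality. It shows in particular that the summability condition forces the mapping to be nonexpansive. A separate argument weakens that condition to $\sum(k_n-1)<\infty$, with the other hypotheses unchanged.

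*Keywords:* CAT(0) space, proximal point algorithm, Cesàro type mean, asymptotically nonexpansive mapping, asymptotic center.

*2010 MSC:* 47H09, 47H10, 47J25, 90C25.

## 1. Introduction

Throughout, $F(T)$ is the set of fixed points of a self-mapping $T$ of a subset $C$ of a metric space $(X,d)$. Following Goebel and Kirk [10], we call $T$ *asymptotically nonexpansive* if there are constants $k_n\ge1$ with $k_n\to1$ and
$$d(T^nx,T^ny)\le k_n\,d(x,y),\qquad x,y\in C,\ n\ge0.$$
It is *nonexpansive* if one can take $k_n\equiv1$.

In 1975, Baillon [4] approximated fixed points of nonexpansive mappings in Hilbert space by the Cesàro means $\frac1{n+1}\sum_{j=0}^nT^jx$. For asymptotically nonexpansive mappings, Schu [18] and Tan and Xu [20] studied Mann and Ishikawa type iterations whose $n$th step uses $T^n$.

The proximal point algorithm for minimizing a convex function goes back to Martinet [15] and Rockafellar [17], and Bačák [2] carried it to CAT(0) spaces in 2013. There it was combined with fixed point iterations by Cholamjiak, Abdou and Cho [8] and by Chang, Yao, Wang and Qin [7].

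In 2016, Chang, Wen and Yao [6] brought these constructions together in the scheme (3.1) below. Kalsoom, Fukhar-ud-din and Najib [13] later adapted it to total asymptotically nonexpansive mappings. The proof in [6] uses nonexpansiveness of the resolvent, the resolvent identity, a many-point convexity inequality, Δ-compactness and a demiclosedness principle. This suggests the following

**Question.** Can the convergence theorem be proved directly, without these tools?

Section 3 gives such a proof of [6, Theorem 3.1]. It rests on three observations.

1. The summability hypothesis forces $k_n\equiv1$.
2. One descent inequality controls all the residuals at once, including the value of the objective function. The Cesàro mean never has to be expanded.
3. One proximal step, taken from an asymptotic center, shows that the center is a minimizer.

The only auxiliary result is the elementary Lemma 2.1, which we prove. Because of the first observation, the theorem of [6] does not reach beyond nonexpansive mappings. Section 4 removes this restriction by weakening the summability hypothesis to $\sum(k_n-1)<\infty$. That section is not needed for the proof in Section 3.

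Several ingredients are classical. Lemma 2.1 is the standard minimization principle for strongly convex functions; see [12, 19], and [1] for its consequence (2.4). The comparison of consecutive powers in step (III) is Schu's device [18]. The use of asymptotic centers to produce fixed points comes from Edelstein [9] and Goebel and Kirk [10]. The closing argument is Opial's [16], in the CAT(0) form of [3]. Khatibzadeh and Mohebbi [14, Lemma 3.11] also avoid the resolvent identity by estimating function values. They then appeal to Δ-lower semicontinuity, which the third observation replaces.

## 2. Preliminaries

In a geodesic space, $(1-t)x\oplus ty$ denotes the point of a geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$. The space is CAT(0) exactly when
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y)\tag{2.1}$$
for all $x,y,z$ and $t\in[0,1]$. Geodesics are then unique, and $d(\cdot,z)$ is convex along them. From now on $X$ is a complete CAT(0) space and $C\subset X$ is nonempty, closed and convex.

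The mean $\frac1{n+1}\bigoplus_{j=0}^nu_j$ of points of $C$ is the point $M_n\in C$ given by $M_0=u_0$ and $M_j=\frac j{j+1}M_{j-1}\oplus\frac1{j+1}u_j$. By convexity and induction,
$$d\Big(\frac1{n+1}\bigoplus_{j=0}^nu_j,\,q\Big)\le\frac1{n+1}\sum_{j=0}^nd(u_j,q),\qquad q\in C.\tag{2.2}$$
Our proofs apply to any definition of the mean that lies in $C$ and satisfies (2.2).

An *asymptotic center* of a bounded sequence $\{x_n\}$ is a minimizer over $X$ of $\limsup_n d(\cdot,x_n)$. The sequence *Δ-converges* to $x$ if $x$ is the unique asymptotic center of each of its subsequences.

**Lemma 2.1.** *Let $Y\subset X$ be closed and convex. Let $\varphi:Y\to[0,\infty]$ be proper and lower semicontinuous, with*
$$\varphi((1-t)x\oplus ty)\le(1-t)\varphi(x)+t\varphi(y)-t(1-t)d^2(x,y)\tag{2.3}$$
*for $x,y\in Y$ and $0<t<1$. Then $\varphi$ has a unique minimizer $p$, and $\varphi(p)+d^2(p,y)\le\varphi(y)$ for all $y\in Y$.*

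*Proof.* Choose $u_i$ with $\varphi(u_i)\to\inf\varphi$. Taking $t=\frac12$ gives
$$\tfrac14d^2(u_i,u_j)\le\tfrac12\varphi(u_i)+\tfrac12\varphi(u_j)-\inf\varphi .$$
So $\{u_i\}$ is Cauchy, and its limit $p$ is a minimizer by lower semicontinuity. For $x=p$ the left side of (2.3) is at least $\varphi(p)$, whence $\varphi(p)+(1-t)d^2(p,y)\le\varphi(y)$. Letting $t\to0$ gives the inequality, and with it uniqueness. □

By (2.1), the lemma applies in the following two situations.

**Proximal steps.** Let $f:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose it attains its minimum. Put $g=2(f-\min_Cf)\ge0$. For $x\in X$ and $\mu>0$, take $\varphi=\mu g+d^2(\cdot,x)$ on $C$. Its minimizer $J_\mu x\in C$ is the minimizer of $f+\frac1{2\mu}d^2(\cdot,x)$, and
$$\mu g(J_\mu x)+d^2(J_\mu x,x)+d^2(J_\mu x,y)\le\mu g(y)+d^2(x,y),\qquad y\in C.\tag{2.4}$$

**Asymptotic centers.** Let $\{x_n\}$ be bounded and let $S\subset\mathbb N$ be infinite. Take for $\varphi$ the continuous function $r_S=\limsup_{n\in S}d^2(\cdot,x_n)$ on $X$. Its minimizer $c_S$ is the unique asymptotic center of $\{x_n\}_{n\in S}$, and
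$$r_S(c_S)+d^2(c_S,y)\le r_S(y),\qquad y\in X.\tag{2.5}$$

## 3. Δ-convergence theorem for the proximal point algorithm with Cesàro type means

The next statement is [6, Theorem 3.1].

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space. Let $f:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $T:C\to C$ be asymptotically nonexpansive with constants $\{k_n\}$. Suppose that*
$$\Omega:=F(T)\cap\operatorname{argmin}_Cf\neq\emptyset .$$
*Let $\alpha_n,\beta_n\in[a,b]\subset(0,1)$ and $\lambda_n\ge\lambda>0$. Starting from any $x_1\in C$, define*
$$\begin{cases}
z_n=\operatorname{argmin}_{y\in C}\big[f(y)+\frac1{2\lambda_n}d^2(y,x_n)\big],\\[2pt]
y_n=(1-\beta_n)x_n\oplus\beta_n\Big(\frac1{n+1}\bigoplus_{j=0}^nT^jz_n\Big),\\[2pt]
x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nT^ny_n .
\end{cases}\tag{3.1}$$
*Put $L_n=\frac1{n+1}\sum_{j=0}^nk_j$ and $\sigma_n=\max\{k_n,L_n\}$. If*
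$$\sum_n(\sigma_n-1)<\infty,\tag{3.2}$$
*then $\{x_n\}$ Δ-converges to a point of $\Omega$.*

*Proof.* Write $m_n=\frac1{n+1}\bigoplus_{j=0}^nT^jz_n$ and $w_n=T^ny_n$, and set
$$e_n=\lambda g(z_n)+d^2(x_n,z_n)+d^2(x_n,m_n)+d^2(x_n,w_n).$$

**(I) $T$ is nonexpansive.** For $n\ge j$ we have $\sigma_n-1\ge L_n-1\ge(k_j-1)/(n+1)$. The harmonic series diverges, so (3.2) forces $k_j=1$ for every $j$.

**(II) $\lim_n d(x_n,q)$ exists for each $q\in\Omega$, and $e_n\to0$.** Since $g(q)=0$, inequalities (2.4) and (2.1) give
$$\begin{aligned}
d^2(z_n,q)&\le d^2(x_n,q)-d^2(x_n,z_n)-\lambda g(z_n),\\
d^2(y_n,q)&\le(1-\beta_n)d^2(x_n,q)+\beta_nd^2(m_n,q)-\beta_n(1-\beta_n)d^2(x_n,m_n),\\
d^2(x_{n+1},q)&\le(1-\alpha_n)d^2(x_n,q)+\alpha_nd^2(w_n,q)-\alpha_n(1-\alpha_n)d^2(x_n,w_n).
\end{aligned}\tag{3.3}$$
By (I) and (2.2), $d(m_n,q)\le d(z_n,q)$ and $d(w_n,q)\le d(y_n,q)$. Substituting each line of (3.3) into the next therefore yields
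$$d^2(x_{n+1},q)\le d^2(x_n,q)-\delta e_n,\qquad\delta:=a^2(1-b)>0.$$
Both claims follow, and $\{x_n\}$ is bounded.

**(III) $d(x_n,Tx_n)\to0$.** We have $d(x_n,y_n)\le d(x_n,m_n)\to0$ and $d(x_n,x_{n+1})\le d(x_n,w_n)\to0$. Hence $d(y_{n+1},y_n)\to0$ and $d(x_n,w_{n+1})\to0$. As $Tw_n=T^{n+1}y_n$,
$$\begin{aligned}
d(x_n,Tx_n)&\le d(x_n,w_{n+1})+d(T^{n+1}y_{n+1},T^{n+1}y_n)+d(Tw_n,Tx_n)\\
&\le d(x_n,w_{n+1})+d(y_{n+1},y_n)+d(w_n,x_n)\to0.
\end{aligned}\tag{3.4}$$

**(IV) All subsequences have the same asymptotic center, and it lies in $\Omega$.** Fix an infinite $S\subset\mathbb N$, and put $c=c_S$ and $p=J_1c\in C$. By (2.4),
$$g(p)+d^2(p,c)+d^2(p,z_n)\le g(z_n)+d^2(c,z_n).$$
Take the upper limit along $S$. Since $g(z_n)\to0$ and $d(x_n,z_n)\to0$, we get
$$g(p)+d^2(p,c)+r_S(p)\le r_S(c)\le r_S(p).$$
Thus $c=p\in C$ and $g(c)=0$, so $c$ minimizes $f$.

Next, $d(Tc,x_n)\le d(c,x_n)+d(Tx_n,x_n)$. By (III), $r_S(Tc)\le r_S(c)$, so $Tc=c$ by (2.5). Hence $c_S\in\Omega$, and $d(x_n,c_S)$ converges by (II). Consequently
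$$r_{\mathbb N}(c_S)=r_S(c_S)\le r_S(c_{\mathbb N})\le r_{\mathbb N}(c_{\mathbb N}),$$
and (2.5) gives $c_S=c_{\mathbb N}$. So $\{x_n\}$ Δ-converges to $c_{\mathbb N}\in\Omega$. □

**Remark 3.2.**

1. In [6, (3.19)–(3.20)], the limit $d(x_n,Tz_n)\to0$ is inferred from $\frac1{n+1}\sum_{j=0}^nd^2(x_n,T^jz_n)\to0$. That inference needs a further argument, because the term $j=1$ has weight only $1/(n+1)$. Step (III) avoids it.
2. The mapping $T(s,t)=(2t,0)$ on $\mathbb R^2$ admits the constants $k_1=2$ and $k_n=1$ for $n\ne1$. It is not nonexpansive, so (3.2) excludes it, although $\sum(k_n-1)=1$.

**Corollary 3.3.** *If the space in Theorem 3.1 is a real Hilbert space, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* If $\{x_n\}_{n\in S}$ converges weakly to $u$, then $r_S(y)=r_S(u)+\|y-u\|^2$, so $u=c_S=c_{\mathbb N}$. The bounded sequence $\{x_n\}$ thus has only one weak cluster point. □

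## 4. Δ-convergence theorem under the condition $\sum(k_n-1)<\infty$

Without (3.2), the obvious bound $d(m_n,q)\le L_nd(z_n,q)$ has an error that need not be summable. We improve it using two published inequalities.

The first is the quadruple inequality in CAT(0) spaces [5, Corollary 3]:
$$d^2(z,v)+d^2(w,q)\le d^2(z,w)+d^2(v,q)+2d(z,q)\,d(w,v).\tag{4.1}$$
The second is Hardy's inequality [11, Theorem 326]: for $t_j\ge0$,
$$\sum_{n\ge0}\Big(\frac1{n+1}\sum_{j=0}^nt_j\Big)^2\le4\sum_{j\ge0}t_j^2.$$

**Lemma 4.1.** *Let $T:C\to C$ be asymptotically nonexpansive with constants $\{k_n\}$, and let $q\in F(T)$, $y,z\in C$ and $n\ge1$. Put $w=T^ny$ and*
$$E=d^2(z,w)+k_n^2d^2(y,q)-d^2(w,q)\ge0.$$
*Then, for every $j\ge0$,*
$$d(T^jz,q)\le k_{n+j}\,d(z,q)+\sqrt{2k_j(k_j-1)E}.$$

*Proof.* Write $Z=d(z,q)$ and $D=k_nd(y,q)$. It suffices to prove
$$d(T^jz,q)\le k_{n+j}Z+(k_j-1)s+\frac{k_jE}{2s}\qquad\text{for all }s>0,\tag{4.2}$$
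and then take the infimum over $s$. For $s\ge Z$ this follows from $d(T^jz,q)\le k_jZ$.

For $s<Z$, let $\rho=\min\{D,Z-s\}$. Choose $p\in[q,y]$ with $d(q,p)=\rho/k_n$, and put $v=T^np$. Then $d(v,q)\le\rho$ and $d(v,w)\le D-\rho$. By (4.1),
$$d^2(z,v)\le E-D^2+\rho^2+2Z(D-\rho)=E+(Z-\rho)^2-(Z-D)^2\le E+s^2,$$
where the last step holds for either value of $\rho$. Hence $d(z,v)\le s+E/(2s)$. Since $d(p,q)\le Z-s$,
$$d(T^jz,q)\le k_jd(z,v)+d(T^{n+j}p,q)\le k_j\Big(s+\frac E{2s}\Big)+k_{n+j}(Z-s).$$
As $k_{n+j}\ge1$, this implies (4.2). □

**Theorem 4.2.** *Theorem 3.1 remains true when (3.2) is replaced by $\sum_n(k_n-1)<\infty$.*

*Proof.* Keep $m_n$, $w_n$, $e_n$ and $\delta$ as in Section 3. Put $K=\sup_jk_j$ and
$$\kappa_n=\frac1{n+1}\sum_{j=0}^nk_{n+j},\qquad h_n=\frac1{n+1}\sum_{j=0}^n\sqrt{2k_j(k_j-1)}.$$
In $\sum_n(\kappa_n-1)$, the term $k_i-1$ has total weight at most $\sum_{i/2\le n\le i}\frac1{n+1}\le1$, so this series converges. Hardy's inequality gives $\sum h_n^2<\infty$. Thus, with $\theta=\delta/8$, the numbers $\gamma_n=\kappa_n^2(1+h_n^2/\theta)\ge1$ satisfy $\prod_nk_n^2\gamma_n<\infty$.

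**(I) The descent inequality.** Fix $q\in\Omega$ and set
$$G_n=k_n^2d^2(y_n,q)-d^2(w_n,q)\ge0,\qquad E_n=d^2(z_n,w_n)+G_n\le2(e_n+G_n).$$
Lemma 4.1 and (2.2) give $d(m_n,q)\le\kappa_nd(z_n,q)+h_n\sqrt{E_n}$. By the Cauchy–Schwarz inequality,
$$d^2(m_n,q)\le\gamma_n\big(d^2(z_n,q)+\theta E_n\big).$$
The inequalities (3.3) did not use nonexpansiveness. Chain them using this bound, the identity $d^2(w_n,q)=k_n^2d^2(y_n,q)-G_n$, and $k_n,\gamma_n\ge1$. The result is
$$d^2(x_{n+1},q)\le k_n^2\gamma_n\big(d^2(x_n,q)+\theta E_n\big)-\delta(e_n+G_n).$$
For large $n$ we have $k_n^2\gamma_n\le2$, and so $k_n^2\gamma_n\theta E_n\le\frac\delta2(e_n+G_n)$. Multiplying by $P_{n+1}$, where $P_n=\prod_{i\ge n}k_i^2\gamma_i\ge1$, we obtain for such $n$
$$P_{n+1}d^2(x_{n+1},q)\le P_nd^2(x_n,q)-\tfrac\delta2e_n.$$
Since $P_n\to1$, the limit of $d(x_n,q)$ exists and $e_n\to0$.

**(II) The asymptotic centers.** Estimate (3.4) holds with a factor $K$ on its last two terms. Hence $d(x_n,T^jx_n)\le jK\,d(x_n,Tx_n)\to0$ for each fixed $j$.

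In step (IV) of Theorem 3.1, only the proof of $Tc=c$ used nonexpansiveness. We now have $r_S(T^jc)\le k_j^2r_S(c)$, so (2.5) gives
$$d^2(c,T^jc)\le(k_j^2-1)\,r_S(c)\to0\qquad(j\to\infty).$$
By continuity, $Tc=\lim_jT^{j+1}c=c$. The rest of step (IV) applies unchanged. □
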